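# Large Overbooking Penalties in Mean Field Ticket Pricing: A Square-Root Law for the Last Seat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Chen and Nakano's ticket-pricing Mean Field Game with overselling and cancellations returns to the strict-capacity model when overselling becomes prohibitively expensive. Under their tie-breaking rule it does not, at any positive level of competition, as the penalty and the price cap tend to infinity. Let $F$ be the charge for the first oversold ticket under a convex penalty, let $P$ be the cap, and put $Z=\min\{P,F/2\}$. Suppose that no firm starts oversold and a fraction $\delta$ starts sold out. Once $F$ exceeds an explicit threshold, the fraction sold out at departure is of order $\sqrt{\delta+1/Z}$ in every selected equilibrium. For $\delta=0$ and $Z\to\infty$, almost no firm sells its last seat, and the fare at departure is of order $\sqrt Z$. Subsequential limits then solve a game with one seat fewer and an endogenous salvage value, which determines the exact constants and the shape of the terminal fare spike. Under weak competition this limit game has a unique solution. If, in addition, discounting is positive and there are no cancellations, its choke price follows Hotelling's rule.

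## 1 Introduction

Capacity enters revenue-management models in two ways. Sales may stop when inventory runs out [9], or they may continue at the cost of a penalty for bookings that cannot be honored [15]. For a single firm facing bounded demand, a sufficiently large penalty makes the two descriptions agree.

Both descriptions now have Mean Field Game (MFG) versions. Aydın, Parmaksız and Sircar [1] study competing ticket sellers with strict capacity. Chen and Nakano [5] add negative inventory, cancellations and terminal penalties. They prove that an equilibrium exists under an explicit tie-breaking rule, and they observe numerically that stronger penalties act increasingly like a boundary.

We ask whether the second game recovers the first when the penalty is large. A large penalty does eliminate overselling. However, a sold-out firm then declines further sales by quoting a high price, and this quote enters the market average. Each firm that sells out therefore makes the remaining seats of its rivals more valuable. This feedback deters firms from selling their last *physical* seat, although that sale carries no penalty.

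The paper makes three contributions, for convex penalties and the equilibria selected in [5]. First, for penalties above an explicit threshold and nonnegative initial inventories, it gives matching upper and lower bounds on the terminal sold-out mass and the terminal fare. These hold for every horizon, cancellation schedule and positive competition parameter. Second, when all initial inventories are positive, it describes the subsequential limits as the penalty and the price cap grow, with sharp asymptotics at departure. None of these limits is a strict-capacity equilibrium. Third, it proves uniqueness for the limit game under weak competition and solves that game in an explicit parameter range without cancellations.

The first two results apply to every selected equilibrium and need no uniqueness assumption. All results concern the non-atomic game.

## 2 Related Literature

The closest works are [1] and [5], and the model, the selection rule and the existence theorem used here are those of [5]. That paper varies the penalty coefficient numerically and expressly refrains from asserting a limit theorem. Concavity of the value function in inventory, which we verify for the present model, is classical in dynamic pricing [9, 16].

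Penalization is a standard way to approximate constraints in MFGs. Fu, Graewe, Horst and Popier [8] show, under conditions on market impact, that liquidation games with growing terminal penalties converge to the constrained game. Graber and Mayorga [10] use exact penalization of the individual problem in MFGs of controls with state constraints, and Laayoun and Missaoui [12] approximate reflected dynamics by penalized ones. In our setting the penalty also enforces the constraint exactly, yet the equilibria approach those of a different game.

In oligopolies with limited capacity, a firm can gain by letting its rivals sell out first [3, 6, 13]. This incentive underlies our result, although here no single firm affects the market. It is also known that linear demand requires care when some firms sell nothing. The usual remedy is to remove those firms or to evaluate them at their choke prices [4, 7]. We quantify what happens in a dynamic market when their quotes are retained. Our limit contains a backward version of Skorokhod's reflection formula [14]. Equilibria approach it by following a repelling slow curve, like the canards of singular perturbation theory [2]. The proofs use neither theory.

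## 3 Mean Field Game Framework with a Large Penalty

This section recalls the model of [5] and shows that a finite penalty suffices to remove overselling.

### 3.1 Equilibrium system

Inventory takes values in $\{-M,\dots,K\}$, where $K,M\ge1$. The horizon is $T>0$, the discount rate is $r\ge0$, and the competition parameter is $\epsilon>0$. Prices lie in $[0,P]$ with $P\ge1$. Cancellations cost $R\ge0$ each and occur in state $k$ at rate $\mu_k(t)=\gamma(t)(K-k)$, where $\gamma\ge0$ is continuous.

The terminal penalty $\Psi$ is convex and vanishes for $k\ge0$. We write $F=\Psi(-1)$. The linear and quadratic penalties of [5] have $F=c_1$ and $F=c_2$, respectively. The initial law $m^0$ is supported on $\{0,\dots,K\}$, and $\delta=m^0_0$ is the initial sold-out mass.

A firm quoting $p$ sells at rate $(b(t)-p)^+$, so $b$ is the choke price. For $k>-M$, set

$$
C_k=V_k-V_{k-1},\qquad H_k=\max_{0\le p\le P}(b-p)^+(p-C_k),\qquad \lambda_k=(b-p_k)^+ .
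$$

Set $H_{-M}=\lambda_{-M}=0$, and omit terms whose index lies outside the state space. The Hamilton–Jacobi–Bellman (HJB), Kolmogorov and consistency equations are

$$
\dot V_k-rV_k+H_k+\mu_k(C_{k+1}-R)=0,\qquad V_k(T)=-\Psi(k), \tag{1}
$$

$$
\dot m_k=\lambda_{k+1}m_{k+1}+\mu_{k-1}m_{k-1}-(\lambda_k+\mu_k)m_k,\qquad m(0)=m^0, \tag{2}
$$

$$
b=1+\epsilon\sum_{k>-M}m_k\,(p_k-b). \tag{3}
$$

Equation (3) rearranges the formula $b=(1+\epsilon\eta\bar p)/(1+\epsilon\eta)$ of [5], where $\eta=1-m_{-M}$ and $\bar p$ is the mean quoted price. It implies $1/(1+\epsilon)\le b\le P$.

**Definition 3.1 (Equilibrium).** An *equilibrium* consists of absolutely continuous $V,m$ and measurable $p,b$ such that (1) and (2) hold almost everywhere and, for every $t$, (3) holds and $p_k(t)$ attains the maximum in $H_k(t)$. It is *selected* if

$$
p_k=\min\{P,\tfrac12(b+C_k)^+\},\qquad k>-M. \tag{4}
$$

Under the assumptions above, a selected equilibrium exists [5, Proposition 3.1]. Its choke price is continuous: after substitution of (4), the right side of (3) is continuous in $(t,b)$ and nonincreasing in $b$.

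### 3.2 Marginal values

Subtracting consecutive equations in (1) gives, for $k>-M$,

$$
-\dot C_k=-(r+\gamma)C_k-\mu_k(C_k-C_{k+1})+\gamma R+H_k-H_{k-1}. \tag{5}
$$

**Lemma 3.1.** *In every equilibrium, $C_{-M+1}\ge\dots\ge C_K\ge0$. Consequently, for $k>-M$,*

$$
\lambda_k=\tfrac12(b-C_k)^+,\qquad H_k=\lambda_k^2 . \tag{6}
$$

*The intensity $\lambda_k$ is nondecreasing in $k$, and $p_k<b$ whenever $\lambda_k>0$.*

### 3.3 Deterrence and strict capacity

Define

$$
\rho(t)=\exp\Big(-\int_t^T\big(r+(K+1)\gamma(s)\big)\,ds\Big),\qquad \Gamma=\frac1{\rho(0)} .
$$

**Proposition 3.1 (Exact deterrence).** *If $F\ge\Gamma$, every equilibrium has $m_k\equiv0$ for $k<0$ and $\lambda_k\equiv0$ for $k\le0$. If also $F\ge R$ and the equilibrium is selected, then, with $Z=\min\{P,F/2\}$,*

$$
Z/\Gamma\le p_0(t)\le 2Z,\qquad 0\le t\le T. \tag{7}
$$

Lemma 3.1 and Proposition 3.1 are proved in Appendix A.

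The *strict-capacity model* is the system (1)–(3) with $M=0$. Without cancellations and a cap, it is the model of [1]. For $F\ge\Gamma$, the overselling model restricted to $k\ge0$ differs from it only by the term $\epsilon m_0(p_0-b)$ in (3). If sold-out firms quoted the choke price $p_0=b$, the two systems would coincide. Under (4), they quote a price of order $Z$.

Every strict-capacity equilibrium has $m_0(T)>0$. Indeed, $b\ge1/(1+\epsilon)$ and $C_k(T)=0$ for $k\ge1$, so all these states sell at a positive rate near $T$.

## 4 Main Results

### 4.1 The first firm to sell out

All our estimates rest on one observation. Some firms must be the first to offer their last seat, and they must do so before new sell-outs have raised demand. This bounds the value of waiting.

Assume $F\ge\Gamma$ and (7). By (3) and Lemma 3.1,

$$
b\ge\frac{1+\epsilon Zm_0/\Gamma}{1+\epsilon}\quad\text{always},\qquad b\le1+2\epsilon Zm_0\quad\text{when }\lambda_1>0. \tag{8}
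$$

Put $A=1+2\epsilon\delta Z$ and $\tau=\inf\{t:\lambda_1(t)>0\}$. Since $C_1(T)=0$ and $b\ge1/(1+\epsilon)$, we have $\tau<T$.

**Lemma 4.1.** *Under these assumptions, $C_1\le\Gamma A$ on $[\tau,T]$, and*

$$
\int_0^T\lambda_1^2\,dt\le\Gamma A,\qquad \max_{[0,T]}C_1\le\max\{\Gamma A,R\}. \tag{9}
$$

*Proof.* Choose $t_j\to\tau$ with $\lambda_1(t_j)>0$. By (6) and (8), $C_1(t_j)\le1+2\epsilon Zm_0(t_j)$. No firm enters state $0$ before $\tau$, so $m_0(\tau)\le\delta$ and hence $C_1(\tau)\le A$.

Let $W(t)=C_1(t)+\int_0^t\lambda_1^2$. Since $H_0=0$, Equation (5) gives

$$
\dot W=(r+\mu_0)C_1-\mu_1C_2-\gamma R\le(r+\mu_0)W. \tag{10}
$$

As $W(\tau)\le A$, we obtain $W\le\Gamma A$ on $[\tau,T]$. On $[0,\tau)$, Equation (5) gives $-\dot C_1\le-(r+\gamma)C_1+\gamma R$, so $C_1\le\max\{A,R\}$ there. ∎

### 4.2 The square-root law

A heuristic calculation suggests the right order. A sold-out mass $x$ raises fares to about $Zx$. A firm that waits sells its last seat at such a fare with probability about $x$. Waiting is thus worth about $Zx^2$, and this must balance $A$. The following theorem makes the balance rigorous in both directions.

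**Theorem 4.1 (Square-root law).** *Let $F\ge\Gamma$, and consider an equilibrium satisfying (7) for some $Z\ge1/2$. This includes every selected equilibrium with $F\ge\max\{\Gamma,R\}$ and $Z=\min\{P,F/2\}$. Then*

$$
\max_{[0,T]}m_0\le3\Gamma\sqrt{(1+\epsilon)\Big(2\delta+\frac1{\epsilon Z}\Big)}. \tag{11}
$$

*Moreover, there are constants $0<c\le L$, depending only on $(K,T,r,R,\gamma,\epsilon)$, such that, with $\sigma=\sqrt{\delta+1/Z}$,*

$$
c\,\sigma\le m_0(T)\le L\sigma,\qquad c\,Z\sigma\le b(T)\le LZ\sigma. \tag{12}
$$

The proof is in Appendix B. At time $T$, every firm with a seat quotes $b(T)/2$ and has positive demand. The second estimate therefore concerns fares at which tickets are sold.

If $\delta=0$ and $F,P\to\infty$, then $m_0(T)\to0$. Hence no sequence of selected equilibrium laws converges to a strict-capacity equilibrium law, however small $\epsilon>0$ is. This does not require a binding cap. When $P\ge F$, the cap does not alter any quote at an occupied state, and $m_0(T)$ is of order $F^{-1/2}$.

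### 4.3 The limit game

From now on, $\delta=0$. Put $\kappa=\epsilon/(2+\epsilon)$ and $B=\max\{\Gamma,R\}$. The relative growth of penalty and cap is recorded by $\omega=\lim F/(2Z)\in[1,\infty]$ and enters through the weight

$$
\zeta(t)=\min\{1,\omega\rho(t)\}\exp\Big(\int_t^T\mu_0(s)\,ds\Big).
$$

This function is continuous, with $1/\Gamma\le\zeta\le\Gamma$ and $\zeta(T)=1$.

**Definition 4.1 (Reserved-seat equilibrium).** Consider continuous functions $b$ and $(C_k,m_k)_{k=1}^K$ on $[0,T]$ with $B\ge C_1\ge\dots\ge C_K\ge0$. Define $\lambda_k,H_k$ by (6) for $k\ge1$, set $H_0=m_0=0$, and let

$$
\beta=1-\kappa+\kappa\sum_{k=1}^Km_kC_k. \tag{13}
$$

These functions form a *reserved-seat equilibrium* if:

(i) Equations (2) and (5) hold for $1\le k\le K$, with $C_k(T)=0$ for $k\ge2$;

(ii) the choke price satisfies

$$
b(t)=\beta(t)+\zeta(t)\min_{t\le s\le T}\frac{C_1(s)-\beta(s)}{\zeta(s)}; \tag{14}
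$$

(iii) $\min_{[0,T]}(C_1-\beta)=0$.

We call $\ell=C_1(T)$ its *salvage value*.

Equation (14) gives $b\le C_1$, so $\lambda_1\equiv0$ and the last seat is never sold. The equations for $C_2,\dots,C_K$ are those of a strict-capacity firm with $K-1$ seats facing the choke price $b$. The function $\beta$ is the choke price generated by firms that still have seats. The second term of (14) comes from a vanishing mass of firms with diverging quotes. No terminal condition is imposed on $C_1$, and (iii) takes its place.

**Theorem 4.2 (Limit and terminal layer).** *Let $\delta=0$, and fix all data except $(M,\Psi,P)$. Take selected equilibria for $(M_n,\Psi_n,P_n)$ such that $Z_n=\min\{P_n,F_n/2\}\to\infty$ and $F_n/(2Z_n)\to\omega$. Every subsequence has a further subsequence along which the following hold, for some reserved-seat equilibrium with $\ell>0$ and $m_1(T)>0$.*

*(a) We have $m_k^n\to m_k$ for $k\ge0$ and $C_k^n\to C_k$ for $k\ge2$, uniformly on $[0,T]$. Also $C_1^n\to C_1$ and $b^n\to b$, locally uniformly on $[0,T)$.*

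*(b) We have $\int_0^T\lambda_1^n\,dt\to0$, while the measures $(\lambda_1^n)^2dt$ converge weakly to a point mass of size $\ell$ at $T$.*

*(c) For each fixed $s\ge0$,*

$$
m_0^n(T)\sim\sqrt{\frac{2\ell\,m_1(T)}{\kappa Z_n}},\qquad
b^n\Big(T-\frac{s}{Z_n}\Big)\sim\sqrt{8\kappa\ell\,m_1(T)Z_n}\;e^{-\kappa m_1(T)s}. \tag{15}
$$

The proof is in Appendix C. Unsold seats have no salvage value in the original model. The value $\ell$ arises from a vanishing chance of selling at a diverging fare just before departure.

### 4.4 Uniqueness and Hotelling's rule

**Theorem 4.3.** *Let $\delta=0$, and fix $\omega\in[1,\infty]$.*

*(a) There is $\epsilon_0>0$, depending only on $(K,T,r,R,\gamma)$, such that the reserved-seat equilibrium is unique for $0<\epsilon<\epsilon_0$.*

*(b) Suppose that $\gamma\equiv0$, and that either $K=1$ or $\epsilon\le8re^{-2rT}$. Then the reserved-seat equilibrium is unique, does not depend on $\omega$, and satisfies*

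$$
b(t)=C_1(t)=qe^{rt}.
$$

*The number $q$ lies in $[2/(2+\epsilon),1]$. It is the unique positive root of $q+\epsilon\sum_{k\ge2}m_k^0\lambda_k(0)=1$, where $\lambda_1\equiv0$ and*

$$
\dot\lambda_k=r\lambda_k+\tfrac12(\lambda_k^2-\lambda_{k-1}^2),\qquad \lambda_k(T)=\tfrac12qe^{rT},\qquad k\ge2. \tag{16}
$$

*In both cases, Theorem 4.2 holds along the whole sequence.*

The proof is in Appendix D. In case (b), the choke price grows at the rate of interest, as in Hotelling's rule for exhaustible resources [11]. For $r>0$, the limits $Z\to\infty$ and $\epsilon\downarrow0$ therefore do not commute. Taken in this order they give $b(t)=e^{rt}$ for $t<T$, whereas (3) gives $b\to1$ if $\epsilon\downarrow0$ first.

For example, take $K=1$, $\gamma\equiv0$ and any $\epsilon>0$. Then $q=1$, and

$$
m_0^n(T)\sim\sqrt{\frac{2(2+\epsilon)e^{rT}}{\epsilon Z_n}},\qquad V_1^n(0)\to1 .
$$

In the strict-capacity model, (3) gives $b\le1$ whenever $\lambda_1>0$. Thus $-\dot V_1\le\frac14((1-V_1)^+)^2$, and $V_1(0)\le T/(T+4)$. In this example the large penalty, which is never paid, drives sales to zero and raises every firm's value.

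## 5 Conclusion

Under the selection rule of [5], a prohibitive overbooking penalty is not equivalent to strict capacity. With positive initial inventories, and as the penalty and the cap grow, each firm effectively withdraws one seat from sale. The sold-out mass is of order $Z^{-1/2}$, and fares rise to order $Z^{1/2}$ on a time scale $1/Z$ before departure. The cause is the presence of sold-out firms' quotes in the market average. Replacing those quotes by the choke price restores the strict-capacity system at a finite penalty.

The results have two main limitations. The threshold $\Gamma$ equals $1$ without discounting and cancellations, but it equals $e^{109}$ at the benchmark parameters of [5], so our theorems do not describe those computations. Also, outside the cases of Theorem 4.3, we have not shown that the limit game has a unique solution. The constants in (15) may then depend on the subsequence, although the orders in (12) do not.

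## Appendix A: Marginal Values and Deterrence

**Proof of Lemma 3.1.** Since $b\le P$, the map $C\mapsto\max_{0\le p\le P}(b-p)^+(p-C)$ is nonnegative, nonincreasing and $P$-Lipschitz. For $-M<k<K$, put $D_k=C_k-C_{k+1}$. Then $H_{k+1}-H_k=h_kD_k$ for a measurable $h_k$ with values in $[0,P]$. By (5),

$$
-\dot D_k=-(r+\gamma+\mu_k+h_k)D_k+\mu_{k+1}D_{k+1}+(H_k-H_{k-1}).
$$

The last term equals $h_{k-1}D_{k-1}$ for $k>-M+1$ and is nonnegative for $k=-M+1$. In reversed time, this is a linear system with nonnegative off-diagonal coefficients and a nonnegative source. Convexity of $\Psi$ gives $D(T)\ge0$, so $D\ge0$.

It follows that $H_k\ge H_{k-1}$ for all $k>-M$. Hence $-\dot C_K\ge-(r+\gamma)C_K$, and $C_K(T)=0$ gives $C_K\ge0$. The remaining claims follow by maximizing $(b-p)^+(p-C_k)$. ∎

**Proof of Proposition 3.1.** By (5) and Lemma 3.1, $-\dot C_0\ge-(r+(K+1)\gamma)C_0$. Since $C_0(T)=F$, we have $C_0\ge F\rho\ge1$.

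Let $O=\sum_{k<0}m_k$. If $\lambda_0(t)>0$, then $p_k(t)<b(t)$ for all $k\ge0$, and (3) gives $b(t)\le1+\epsilon PO(t)$. Thus $\lambda_0\le\epsilon PO/2$ at all times. Since $\dot O\le\lambda_0$ and $O(0)=0$, Gronwall's inequality gives $O\equiv0$. Therefore $\lambda_k\equiv0$ for $k\le0$, and $b\le C_0$.

Equation (5) now reads

$$
-\dot C_0=-(r+(K+1)\gamma)C_0+\mu_0C_1+\gamma R\le-(r+\gamma)C_0+\gamma R. \tag{17}
$$

If $F\ge R$, this gives $C_0\le F$. Hence $F/(2\Gamma)\le(b+C_0)/2\le F$, and (4) implies (7). ∎

## Appendix B: The Square-Root Law

In Appendices B and C, the positive constants $c$ and $L$ depend only on $(K,T,r,R,\gamma,\epsilon)$ and may change from line to line.

We use two elementary bounds. Since $\dot m_0=\lambda_1m_1-\mu_0m_0$,

$$
m_0(t)\ge\frac1\Gamma\Big(m_0(s)+\int_s^t\lambda_1m_1\Big),\qquad s\le t. \tag{18}
$$

Next, let $0\le i\le j$ and $s<t$. A firm in state $j$ at time $s$ is in state $i$ at time $t$ with probability at least

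$$
\exp\Big(-\int_s^t(b+K\gamma)\Big)\,\frac1{(j-i)!}\Big(\int_s^t\lambda_{i+1}\Big)^{j-i}, \tag{19}
$$

where the power is $1$ if $i=j$. To see this, integrate over paths with exactly $j-i$ sales and no cancellation. Each sale has rate at least $\lambda_{i+1}$, and every exit rate is at most $b+K\gamma$.

**Upper bound.** Let $\nu=\epsilon Z/((1+\epsilon)\Gamma)$ and $y=(\nu m_0-\Gamma A)^+$. On $[0,\tau]$ we have $m_0\le\delta$, so $y=0$. On $[\tau,T]$, Equation (8) and Lemma 4.1 give $y\le(b-C_1)^+=2\lambda_1$. Since $\dot m_0\le\lambda_1$,

$$
\frac{d}{dt}y^2\le2\nu y\lambda_1\le4\nu\lambda_1^2 .
$$

By (9), $y^2\le4\nu\Gamma A$. With $x=\Gamma A/\nu$, this yields $m_0\le\min\{1,x+2\sqrt x\}\le3\sqrt x$, which is (11).

**Mass at the last seat.** We turn to the lower bound on $m_0(T)$. Since $\sigma\le\sqrt3$, we may assume $m_0(T)\le1/(2\Gamma)$. Then (18) gives $\delta/\Gamma\le m_0\le1/2$ throughout. By (8),

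$$
b\ge c_0A,\qquad c_0=\frac1{2(1+\epsilon)\Gamma^2}.
$$

Let $0<\theta\le\min\{1,T/2\}$, $h=\theta/A$ and $I=[T-2h,T]$. Since $b\le C_1+2\lambda_1$, Equation (9) and the Cauchy–Schwarz inequality give

$$
\int_Ib\le LAh+2\sqrt{2h\Gamma A}\le L\sqrt\theta .
$$

For $k\ge2$, Equation (6) gives

$$
0\le H_k-H_{k-1}=(\lambda_k-\lambda_{k-1})(\lambda_k+\lambda_{k-1})\le\tfrac12C_1b. \tag{20}
$$

If $K\ge2$, then $-\dot C_2\le\gamma R+C_1b/2$ and $C_2(T)=0$. Hence $C_2\le LA\sqrt\theta$ on $I$, with $L$ independent of $\theta$.

Fix $\theta$ so small that this bound is at most $c_0A/2$ and that $\theta R\|\gamma\|_\infty\le c_0/4$. If $K\ge2$, then $\lambda_2\ge c_0A/4$ on $I$, so $\int_{T-2h}^t\lambda_2\ge c_0\theta/4$ for $t\ge T-h$. At time $T-2h$, at least half of the firms are in states $j\ge1$. Applying (19) with $i=1$ gives, for every $K\ge1$,

$$
m_1(t)\ge c,\qquad T-h\le t\le T. \tag{21}
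$$

**Lower bound.** Let $J=\int_{T-h}^T\lambda_1^2$. Since $-\dot C_1\le\gamma R+\lambda_1^2$, we have $C_1\le c_0/4+J$ on $[T-h,T]$. If $J\le c_0A/4$, then $\lambda_1\ge c_0A/4$ on this interval, and so $J\ge\theta c_0^2A/16$. In either case,

$$
J\ge cA. \tag{22}
$$

By (8) and (18), $\lambda_1\le1+2\epsilon Z\Gamma m_0(T)$ at all times. Combining this with (18), (21) and (22) gives

$$
m_0(T)\ge c\int_{T-h}^T\lambda_1\ge\frac{cA}{1+Zm_0(T)} .
$$

Thus $m_0(T)\ge c\min\{A,\sqrt{A/Z}\}$. Since $A\ge1\ge\sigma/\sqrt3$ and $A/Z\ge\min\{1,2\epsilon\}\sigma^2$, we conclude that $m_0(T)\ge c\sigma$.

**Terminal fare.** As $\lambda_1(T)>0$, Equation (8) gives $\nu m_0(T)\le b(T)\le1+2\epsilon Zm_0(T)$. Since $Z\sigma\ge\sqrt Z\ge2^{-1/2}$, the bounds on $b(T)$ follow from those on $m_0(T)$. This proves Theorem 4.1. ∎

## Appendix C: Convergence to the Limit Game

Here $A=1$, and we take $n$ large enough that $F_n\ge B$. Lemma 4.1, Theorem 4.1, Equation (8) and the inequality $b^n\le C_1^n+2\lambda_1^n$ give

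$$
0\le C_k^n\le B\ \ (k\ge1),\qquad \int_0^T(b^n)^2\le L,\qquad m_0^n\le LZ_n^{-1/2},\qquad b^n\le LZ_n^{1/2}. \tag{23}
$$

**Rescaled sold-out mass.** Since $P_n\ge Z_n$, we have $p_k^n=(b^n+C_k^n)/2$ for all $k\ge1$ when $n$ is large. Equation (3) becomes

$$
b^n=\beta^n+\kappa m_0^n(2p_0^n-b^n)=\beta^n+\zeta^nu^n,
$$

where $\beta^n$ is defined by (13) and

$$
u^n(t)=2\kappa Z_n\,e^{-\int_t^T\mu_0}\,m_0^n(t),\qquad
\zeta^n(t)=e^{\int_t^T\mu_0}\,\frac{2p_0^n(t)-b^n(t)}{2Z_n}.
$$

The equality in (17) and the bound on $C_1^n$ give $C_0^n=F_n\rho+O(1)$. Considering the cases $Z_n=P_n$ and $Z_n=F_n/2$ separately, we obtain

$$
\frac{p_0^n}{Z_n}=\min\Big\{1,\frac{F_n\rho}{2Z_n}\Big\}+O(Z_n^{-1/2}).
$$

Hence $\zeta^n\to\zeta$ uniformly. For large $n$, the functions $G^n=(C_1^n-\beta^n)/\zeta^n$ are continuous and uniformly bounded, and

$$
\dot u^n=2\kappa Z_n\,e^{-\int_t^T\mu_0}\,m_1^n\lambda_1^n,\qquad 2\lambda_1^n=\zeta^n(u^n-G^n)^+,\qquad u^n(0)=0. \tag{24}
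$$

**Concentration at departure.** Choose $j\ge1$ with $m_j^0>0$. By (19) and (23),

$$
c\,m_j^0\Big(\int_0^T\lambda_1^n\Big)^j\le m_0^n(T)\to0 .
$$

The functions $u^n$ are nondecreasing. They are bounded in $L^2$ because $0\le\zeta^nu^n\le b^n$. They are therefore uniformly bounded on $[0,t]$ for each $t<T$, and so are the $\lambda_1^n$. Consequently,

$$
\int_0^T\lambda_1^n\to0,\qquad \int_0^t(\lambda_1^n)^2\to0\quad\text{for each }t<T. \tag{25}
$$

**Compactness.** By (9) and (10), the functions $W^n=C_1^n+\int_0^\cdot(\lambda_1^n)^2$ are uniformly bounded and uniformly Lipschitz. By (2), (5) and (20), the derivatives of $m_k^n$ for $k\ge0$ and of $C_k^n$ for $k\ge2$ are bounded by $L(1+b^n)$. By (23), these functions are equicontinuous.

Pass to a subsequence along which all of them converge uniformly on $[0,T]$, and denote the limit of $W^n$ by $C_1$. By (25), $C_1^n\to C_1$ locally uniformly on $[0,T)$. Moreover,

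$$
\ell=C_1(T)=\lim_n W^n(T)=\lim_n\int_0^T(\lambda_1^n)^2 .
$$

Together with (25), this proves (b). Since $m_0^n(T)\to0$, the bounds (21) and (22) apply for large $n$. They give $m_1(T)>0$ and $\ell>0$.

**The choke price.** Define $\beta$ by (13), and put

$$
G=(C_1-\beta)/\zeta,\qquad U(t)=\min_{[t,T]}G.
$$

Both functions are continuous on $[0,T]$, and $G^n\to G$ locally uniformly on $[0,T)$. Fix $t\in[0,T)$. We claim that $u^n(t)\to U(t)$.

Suppose that $\limsup_nu^n(t)>G(s)$ for some $s\in[t,T)$. Since $u^n$ is nondecreasing, $u^n-G^n$ then has a positive lower bound on a fixed interval $[s,s']$ along a subsequence. By (24), this contradicts (25). Using the continuity of $G$ at $T$, we obtain $\limsup_nu^n(t)\le U(t)$.

For the reverse inequality, let $\tau_n=\inf\{s\ge t:\lambda_1^n(s)>0\}$, so that $\tau_n<T$. Since $\lambda_1^n=0$ on $[t,\tau_n)$, Equation (24) and continuity give

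$$
u^n(t)=u^n(\tau_n)\ge G^n(\tau_n).
$$

The times $\tau_n$ may approach $T$, where $C_1^n$ does not converge uniformly. However, by (25),

$$
C_1^n(\tau_n)=W^n(\tau_n)-\int_0^t(\lambda_1^n)^2=C_1(\tau_n)+o(1).
$$

All other functions entering $G^n$ converge uniformly on $[0,T]$. Hence $G^n(\tau_n)=G(\tau_n)+o(1)\ge U(t)+o(1)$, which proves the claim.

As the $u^n$ are monotone and $U$ is continuous, the convergence is locally uniform on $[0,T)$. Thus $b^n\to b:=\beta+\zeta U$ in the same sense, which is (14). Taking $t=0$ gives $U(0)=0$, which is condition (iii).

Equations (2) and (5), and the ordering of the $C_k$, pass to the limit on compact subsets of $[0,T)$ and extend to $T$ by continuity. The terminal conditions for $k\ge2$ follow from uniform convergence. The limit is therefore a reserved-seat equilibrium, and (a) holds.

**The terminal layer.** By (24), $u^n\lambda_1^n=2(\lambda_1^n)^2/\zeta^n+G^n\lambda_1^n$. Integrating the derivative of $(u^n)^2$ and using (b) and $\zeta(T)=1$, we obtain

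$$
\frac{u^n(T)^2}{4\kappa Z_n}
=\int_0^Te^{-\int_t^T\mu_0}\,m_1^n\Big(\frac{2(\lambda_1^n)^2}{\zeta^n}+G^n\lambda_1^n\Big)dt
\longrightarrow2\ell\,m_1(T).
$$

Since $m_0^n(T)=u^n(T)/(2\kappa Z_n)$, the first formula in (15) follows.

Finally, let $v_n(s)=u^n(T-s/Z_n)/u^n(T)\in[0,1]$. As $G^n$ is bounded and $u^n(T)\to\infty$, Equation (24) gives

$$
v_n'(s)=-\kappa m_1(T)v_n(s)+o(1),\qquad v_n(0)=1,
$$

uniformly for bounded $s$. Hence $v_n(s)\to e^{-\kappa m_1(T)s}$. Since $b^n=\beta^n+\zeta^nu^n$ with $\beta^n$ bounded, the second formula in (15) follows. This proves Theorem 4.2. ∎

## Appendix D: Uniqueness of the Limit

Selected equilibria exist, so Theorem 4.2 provides a reserved-seat equilibrium for each $\omega$. When it is unique, the subsequence statement of that theorem gives convergence of the whole sequence.

**Weak competition.** In this part, $L$ depends only on $(K,T,r,R,\gamma)$. Take two reserved-seat equilibria, and use a hat for the first minus the second. Order them so that $\hat\ell\ge0$, and put $\Delta=\|\hat\beta\|_\infty$.

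Let $\bar\lambda_k(t)$ be the average of $\frac12(b-C_k)^+$ along the segment joining the two solutions at time $t$, and set $\bar\lambda_0=0$. Then $\hat H_k=\bar\lambda_k(\hat b-\hat C_k)$ for $k\ge1$, and $0=\bar\lambda_1\le\dots\le\bar\lambda_K\le B/2$. By (5),

$$
-\frac{d\hat C_k}{dt}=-(r+\mu_{k-1}+\bar\lambda_k)\hat C_k+\mu_k\hat C_{k+1}+\bar\lambda_{k-1}\hat C_{k-1}+(\bar\lambda_k-\bar\lambda_{k-1})\hat b .
$$

The off-diagonal coefficients and the coefficients of $\hat b$ are nonnegative. Variation of constants therefore gives

$$
\hat C_1(t)=\pi(t)\hat\ell+\int_t^TQ(t,s)\hat b(s)\,ds,\qquad \frac1\Gamma\le\pi\le L,\quad 0\le Q\le L. \tag{26}
$$

Let $N(t)=\max_{[t,T]}(-\hat C_1)^+$. By (14), $\hat b\ge-L(\Delta+N)$. Equation (26) then gives $N(t)\le L\int_t^T(\Delta+N)$, and Gronwall's inequality gives $N\le L\Delta$. Substituting back into (26) yields

$$
\hat C_1\ge\hat\ell/\Gamma-L\Delta .
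$$

By (iii), there is a time at which $C_1=\beta$ in the first solution, while $C_1\ge\beta$ in the second. At that time $\hat C_1\le\Delta$. Hence $0\le\hat\ell\le L\Delta$.

Equation (14) also gives $|\hat b(t)|\le L(\Delta+\max_{[t,T]}|\hat C_1|)$. Applying Gronwall's inequality to (26), then to the equations for $\hat C$, and then to (2), we obtain

$$
\|\hat b\|_\infty+\|\hat C\|_\infty+\|\hat m\|_\infty\le L\Delta .
$$

Now (13) implies $\Delta\le\kappa L\Delta$. If $\kappa L<1$, then $\Delta=0$ and the two solutions coincide. This proves Theorem 4.3(a).

**No cancellations.** Let $\gamma\equiv0$. Since $H_1=H_0=0$, Equation (5) gives $C_1=qe^{rt}$ for some $q\ge0$. At a time when $C_1=\beta$, we have $C_1\le1-\kappa+\kappa C_1$. Hence $q\le1$.

For $S=\sum_km_kC_k$, Equations (2) and (5) give

$$
\dot S-rS=\sum_{k=2}^Km_k\big[H_{k-1}-H_k+\lambda_k(C_{k-1}-C_k)\big].
$$

Each bracket is a first-order Taylor remainder of $C\mapsto\frac14((b-C)^+)^2$, whose derivative is $\frac12$-Lipschitz. It is therefore at most $\frac14(C_{k-1}-C_k)^2\le\frac14e^{2rT}$. For $K=1$ the sum is empty. Since $\kappa/(1-\kappa)=\epsilon/2$, either hypothesis of (b) yields

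$$
\frac{d}{dt}\big[e^{-rt}(C_1-\beta)\big]=e^{-rt}\big[(1-\kappa)r-\kappa(\dot S-rS)\big]\ge0 .
$$

The function $e^{-rt}(C_1-\beta)$ is nonnegative by (iii), and $e^{rt}/\zeta(t)=\max\{e^{rt},e^{rT}/\omega\}$ is nondecreasing. Their product $(C_1-\beta)/\zeta$ is therefore nondecreasing. Conditions (ii) and (iii) reduce to $b=C_1$ and $\beta(0)=q$.

It follows that $C_k=b-2\lambda_k$ for all $k\ge1$. Substitution into (5) gives (16), and $\beta(0)=q$ becomes

$$
q+\epsilon\sum_{k\ge2}m_k^0\lambda_k(0)=1 .
$$

Since $\lambda_k(0)\le q/2$, we have $q\ge2/(2+\epsilon)$.

For each $q\ge0$, the equations (16) can be solved successively backward in time and have unique nonnegative solutions on $[0,T]$. Scalar comparison and induction on $k$ show that these solutions are nondecreasing in $q$. The left side of the last display is thus strictly increasing in $q$, so its root is unique. The root determines $b$, $C$ and $m$, none of which involves $\omega$. This proves Theorem 4.3(b). ∎
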